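# A Short Convergence Proof and Corrected Orders for Three Step Inverse Free Kurchatov-Like Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, Shakhno, Yarmola, Regmi and Shrestha stated error bounds of order four for a three step inverse free Kurchatov-like method. That theorem is false: a scalar quadratic equation satisfies all its hypotheses and violates both bounds. We prove a corrected theorem by one short induction. Under the original hypotheses, and a necessary restriction on an initial operator that was left undefined, the bounds hold with 4 replaced by $(1+\sqrt{13})/2$, and this number is best possible. The same induction gives the order four bounds, with the original constants, when the divided difference is formed from the newest iterate.

*Key words and phrases.* Banach space; divided difference; Kurchatov method; Ulm method; local convergence; R-order.

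## 1. Introduction

Let $E_1,E_2$ be Banach spaces, let $\Omega\subset E_1$ be open and convex, and let $F:\Omega\to E_2$. We consider the approximation of a solution $x^*$ of
$$F(x)=0 \tag{1.1}$$
by methods that invert no linear operator during the iteration.

Ulm [9] carried an approximate inverse $T_n$ along with the iterate:
$$x_{n+1}=x_n-T_nF(x_n),\qquad T_{n+1}=2T_n-T_nF'(x_{n+1})T_n. \tag{1.2}$$
This method has order two. Moser's version [7] uses the older derivative $F'(x_n)$, and its order is only $(1+\sqrt5)/2$; see Hald [5]. Versions with divided differences appear in [1,2], and a version of order three in [4].

**Definition 1.1.** A *divided difference* of $F$ assigns to points $u,v$ a bounded linear operator $[u,v;F]:E_1\to E_2$ such that $[u,v;F](u-v)=F(u)-F(v)$ and $[u,u;F]=F'(u)$.

Fix $j\in\{0,1,2,3\}$, a point $x_0\in\Omega$ and a bounded linear operator $T_0:E_2\to E_1$. We study the method
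$$
\begin{aligned}
w_{n,0}&=x_n,\qquad w_{n,k+1}=w_{n,k}-T_nF(w_{n,k}),\qquad x_{n+1}=w_{n,3},\\
K_{n+1}&=[2w_{n,j+1}-w_{n,j},\,w_{n,j};F],\\
M_n&=2T_n-T_nK_{n+1}T_n,\\
T_{n+1}&=M_n+M_n(2I-K_{n+1}M_n)(I-K_{n+1}M_n).
\end{aligned}\tag{1.3}
$$
The case $j=0$ is the method (TSKLM) of Argyros, Shakhno, Yarmola, Regmi and Shrestha [3, (1.4)], and $j=2$ is their variant [3, (1.5)]. The case $j=3$ forms the divided difference from $x_{n+1}$. The point $w_{n,4}$ is needed only in that case.

Put $e_n=\|x_n-x^*\|$ and $h_n=\|I-T_nK_n\|$, where $K_0$ is an additional initial operator. Under conditions (A), recalled in Section 2, Theorem 2.1 of [3] asserts for $j=0$ that
$$e_n\le aq^{4^n},\qquad h_n\le aq^{4^{n-1}} \tag{1.4}$$
with constants $0<a\le1$ and $0<q<1$.

**This assertion is false, so it cannot be proved at its stated strength.** Example 3.1 refutes both inequalities. The argument in [3] contains an index shift: its formula (2.11) estimates $K_{i+1}-F'(x_i)$, but its formula (2.15) uses that estimate for $K_i-F'(x_i)$. In addition, $K_0$ is not defined in [3], and if it is unrestricted the method can diverge (Example 3.2).

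We assume (A), require $K_0$ to be close to $F'(x^*)$, and prove
$$e_n\le aq^{\tau_j^n},\qquad h_n\le aq^{\tau_j^n}$$
with the same $a$ and $q$. Here $\tau_j$ is the larger root of $(\tau-1)(\tau-j)=3$, so that
$$\tau_0=\frac{1+\sqrt{13}}2\approx2.30,\quad \tau_1=1+\sqrt3\approx2.73,\quad \tau_2=\frac{3+\sqrt{13}}2\approx3.30,\quad\tau_3=4 .$$
For $j\le2$ these orders are best possible under the stated hypotheses. For $j=3$ we obtain (1.4) in full.

The proof applies a single estimate to all substeps and to the operator update. It uses no integral representation, no Banach lemma, and none of the six auxiliary constants of [3].

Several ingredients are known. Writing $F(w)=[w,x^*;F](w-x^*)$ and comparing every operator with $F'(x^*)$ follows Amat, Grau-Sánchez, Hernández-Verón and Rubio [1], whose one step method also bases its divided difference at $x_{n+1}$. The identity (2.3) below is of the classical hyperpower type and is used in [3]. Deriving an order from coupled error recurrences is standard; see Schmidt [8].

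Section 2 contains the convergence theorem, Section 3 the counterexamples, and Section 4 the conclusion.

## 2. Convergence

Let $S(x,r)$ denote the open ball with center $x$ and radius $r$. Let $F(x^*)=0$ and write $A=F'(x^*)$. For positive numbers $a,b,d,l$, we call the following conditions (H).

**(H1)** $S(x^*,3b)\subset\Omega$, and for all points of this ball
$$\|[u,v;F]-[u',v';F]\|\le l\,(\|u-u'\|+\|v-v'\|). \tag{2.1}$$

**(H2)** $A$ is invertible, $\|A^{-1}\|\le d$, and $b<a\le(1+16ld)^{-2}$.

**(H3)** $x_0\in S(x^*,b)$, $\|I-T_0K_0\|\le b$, and
$$\|K_0-A\|\le4lb. \tag{2.2}$$

By (2.1), condition (2.2) holds for $K_0=F'(x_0)$. It also holds for $K_0=[2x_0-x_{-1},x_{-1};F]$ with $x_{-1}\in S(x^*,b)$, which is the form of operator used to start the experiments in [3].

For comparison, we recall the setting of [3]. There $\rho=\sup\{t:S(x^*,t)\subset\Omega\}$, and the parameters satisfy
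$$
\begin{gathered}
c_1=4lb(l+d_1),\quad c_2=1+2bc_1,\quad c_3=c_2+2lb,\quad c_4=c_2+4lb(1+c_3),\\
c_5=c_4+4lb(1+c_3),\quad c_6=1+4bc_1+8lb,\\
a=\min\{1,\ (c_3c_4+2lbc_3^2)^{-1},\ (c_5+2lb)^{-1},\ c_6^{-6}\},\\
0<\bar\rho<\min\{1,\rho,(c_1d_2)^{-1}\},\quad b=\min\{\bar\rho,a\},\quad b_0=\frac{d_2}{1-c_1d_2\bar\rho}.
\end{gathered}
$$
By **(A)** we mean all the hypotheses of [3, Theorem 2.1]:

- (2.1) holds on $S(x^*,\rho)$, and $S(x^*,\max\{\bar\rho,3b\})\subset\Omega$;
- $\|A\|\le d_1$ and $\|A^{-1}\|\le d_2$;
- $\|T_0\|\le b_0\le b$ and $\|I-T_0K_0\|\le\lambda\le b$;
- $b<a$ and $x_0\in S(x^*,b)$.

Conditions (A) and (2.2) imply (H) with $d=d_2$ and the same $a,b,l$. Indeed, $d\le b_0\le b$, and so
$$a\le c_6^{-6}\le(1+8ld)^{-6}\le(1+16ld)^{-2}.$$

**THEOREM 2.1.** *Assume (H), or in particular (A) and (2.2). Let $j\in\{0,1,2,3\}$, $\tau=\tau_j$ and $q=b/a$. Then the method (1.3) is well defined, its iterates $x_n$ stay in $S(x^*,b)$ and converge to $x^*$, and*
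$$e_n\le aq^{\tau^n},\qquad h_n\le aq^{\tau^n},\qquad n=0,1,2,\dots.$$

*Proof.* Write $K=K_{n+1}$ and $P=I-M_nK=(I-T_nK)^2$. Since $(I-KM_n)K=KP$ and $M_nK=I-P$, the last line of (1.3) gives $T_{n+1}K=(I-P)(I+P+P^2)=I-P^3$. Thus
$$I-T_{n+1}K_{n+1}=(I-T_nK_{n+1})^6. \tag{2.3}$$

Put $\sigma=(\tau-1)/3$, $t_n=q^{\tau^n}$ and $p_n=t_n^\sigma$. We have $1+3\sigma=\tau$, $1+j\sigma=\sigma\tau$ and $2\le\tau\le4$. Hence
$$t_{n+1}=p_n^3t_n,\qquad p_{n+1}=p_n^jt_n,\qquad t_n\le p_n<1,\qquad p_n^6\le t_{n+1}. \tag{2.4}$$

We show by induction that $x_n\in S(x^*,b)$ and
$$e_n\le at_n,\qquad h_n\le at_n,\qquad \|K_n-A\|\le4lap_n. \tag{2.5}$$
For $n=0$ this follows from (H3), because $b=at_0\le ap_0$. Suppose it holds for $n$.

By (H2), $4lda\le(1-a)/2$. Therefore
$$\|T_n\|\le d\,\|T_nA\|\le d\,\bigl(1+h_n+\|T_n\|\,\|K_n-A\|\bigr)\le d(1+a)+\tfrac{1-a}2\|T_n\|,$$
so $\|T_n\|\le2d$. Consequently, *every operator $B$ with $\|B-A\|\le4lap_n$ satisfies*
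$$\|I-T_nB\|\le h_n+2d\,\|K_n-B\|\le a(1+16ld)\,p_n\le\sqrt a\,p_n. \tag{2.6}$$

If $\|w-x^*\|\le e_n$, then $B=[w,x^*;F]$ is such an operator by (2.1), and
$$w-T_nF(w)-x^*=(I-T_nB)(w-x^*).$$
Applying (2.6) to the successive substeps gives $\|w_{n,k}-x^*\|\le p_n^ke_n$ for $0\le k\le4$. In particular, $x_{n+1}\in S(x^*,b)$ and $e_{n+1}\le ap_n^3t_n=at_{n+1}$.

Both arguments of $K_{n+1}$ lie in $S(x^*,3b)$. By (2.1) and (2.4),
$$\|K_{n+1}-A\|\le2l\bigl(\|w_{n,j+1}-x^*\|+\|w_{n,j}-x^*\|\bigr)\le4l\,p_n^je_n\le4lap_{n+1}. \tag{2.7}$$
Since $p_{n+1}\le p_n$, estimate (2.6) also applies to $B=K_{n+1}$. Then (2.3) yields $h_{n+1}\le a^3p_n^6\le at_{n+1}$.

This proves (2.5) for $n+1$. Finally, $t_n\to0$ because $q<1$. ∎

**REMARK 2.2.** The formula for $K_{n+1}$ was used only to obtain $\|K_{n+1}-A\|\le4lp_n^je_n$ in (2.7). This has two consequences, both under (H).

(i) The theorem holds with $\tau=4$ for $K_{n+1}=L(x_{n+1})$, provided that
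$$\|L(x)-F'(x)\|\le2l\|x-x^*\|\quad\text{on } S(x^*,b).$$
Indeed, then $\|K_{n+1}-A\|\le4le_{n+1}\le4lp_n^3e_n$. The choice $L=F'$ is method (1.7) of [3]. Method (1.8) of [3], with $\|L(x)-F'(x)\|\le\gamma\|F(x)\|$, is covered when $\gamma(\|A\|+lb)\le2l$.

(ii) Suppose that the symmetric difference of Kurchatov [6] is accurate to second order, in the sense that
$$\|[2v-u,u;F]-F'(v)\|\le\tfrac l2\|v-u\|^2,\qquad u,v\in S(x^*,b). \tag{2.8}$$
Then for $j\le2$ the theorem holds with $\tau=\tau_{j+1}$. To see this, run the induction with $j+1$ in place of $j$ in (2.4). Comparing $K_{n+1}$ with $F'(w_{n,j+1})$ and using $e_n\le p_n$, we get
$$\|K_{n+1}-A\|\le\tfrac l2(2p_n^je_n)^2+2lp_n^{j+1}e_n\le4lp_n^{j+1}e_n .$$
So under (2.8), the method (TSKLM) has order at least $1+\sqrt3$, and the variant $j=2$ has order at least four.

## 3. Examples

In both examples $E_1=E_2=\Omega=\mathbb R$, $x^*=0$, $x_0=\frac14$, and
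$$l=10^{-3},\qquad d_1=4,\qquad d_2=\tfrac14,\qquad \bar\rho=b=\tfrac12,\qquad\lambda=0 .$$
Then $c_1=0.008002$, and $c_2,\dots,c_6$ all lie in $[1,1.03]$. It follows that $a>0.8>b$ and $\frac14<b_0<\frac12$, so all the relations among the parameters in (A) hold.

**EXAMPLE 3.1.** *Let $j\in\{0,1,2\}$ and $F(x)=4x+lg(x)$, where either*

*(a) $g(x)=x|x|$, in which case put $i=j$; or*

*(b) $g(x)=x^2$, in which case put $i=j+1$.*

*Take $K_0=F'(x_0)$ and $T_0=1/K_0$. Then (A) and (2.2) hold, as does (2.8) in case (b), and there is $\delta\in(0,1)$ such that*
$$e_n\ge\delta^{\tau_i^n}\qquad\text{for all }n. \tag{3.1}$$
*For $j=0$ in case (b), both inequalities in (1.4) fail for all large $n$.*

*Proof.* The divided difference $[u,v;F]$ is the mean of $F'$ between $u$ and $v$. Since $F'$ is $2l$-Lipschitz, (2.1) holds. Also $A=4$, $K_0=4+l/2$ and $0<T_0<\frac14$, which gives (A) and (2.2). In case (b) the left side of (2.8) vanishes. Thus Theorem 2.1 applies; in particular, $|x_n|<\frac12$ and $h_n<1$.

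Put $r_n=1-T_n(4+lx_n)$ and $c=l/20$. We show by induction that $x_n>0$, $r_n>0$ and $0<T_n\le\frac14$, and that
$$x_{n+1}\ge r_n^3x_n,\qquad r_{n+1}\ge c\,r_n^ix_n. \tag{3.2}$$
The conditions on $x_n,r_n,T_n$ hold for $n=0$, since $r_0=lx_0/K_0$. Suppose they hold for $n$.

For $0<w\le x_n$ we have
$$w-T_nF(w)=\bigl(1-T_n(4+lw)\bigr)w,$$
and the factor multiplying $w$ lies in $[r_n,1)$. So $w_{n,k}$ decreases with $k$, and $w_{n,k}\ge r_n^kx_n$. This gives the first inequality in (3.2).

Let $u=w_{n,j}$ and $v=w_{n,j+1}$, so that $0<x_{n+1}\le v<u<\frac12$. Then $K_{n+1}=4+lm$, where $m$ is the mean of $g'$ over the interval $[2v-u,u]$. From $2s\le g'(s)\le2|s|$ we obtain
$$2x_{n+1}\le2v\le m\le1 .$$
In case (a), $g'\ge0$, and its mean over the right half $[v,u]$ of the interval is $u+v$. Hence $m\ge u/2$. In case (b), $m=2v$. In both cases $m\ge r_n^ix_n/2$.

By (2.3), $1-T_{n+1}K_{n+1}$ is a sixth power, hence nonnegative. It is less than $1$ because $h_{n+1}<1$. Therefore $0<T_{n+1}\le1/K_{n+1}\le\frac14$, and
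$$r_{n+1}\ge1-\frac{4+lx_{n+1}}{4+lm}=\frac{l(m-x_{n+1})}{4+lm}\ge\frac{lm}{10}\ge c\,r_n^ix_n>0 .$$
This completes the induction.

Now put $\tau=\tau_i$ and $\sigma=(\tau-1)/3$, and choose $\delta\in(0,1)$ with $\delta\le cx_0$ and $\delta^\sigma\le r_0$. Since $1+3\sigma=\tau$ and $1+i\sigma=\sigma\tau$, induction using (3.2) gives
$$cx_n\ge\delta^{\tau^n},\qquad r_n\ge\delta^{\sigma\tau^n}.$$
As $c<1$, this proves (3.1).

Finally, let $j=0$ in case (b), so that $\tau=1+\sqrt3$. Then $K_{n+1}=4+2lr_nx_n$, and
$$1-T_nK_{n+1}=r_n(1-2lT_nx_n)+lT_nx_n\ge r_n/2 .$$
By (2.3), $h_{n+1}\ge2^{-6}\delta^{6\sigma\tau^n}$. Because $\tau^n/4^n\to0$, this bound and (3.1) contradict the two inequalities in (1.4) for all large $n$. ∎

The lower bound (3.1) excludes every estimate $e_n\le C\theta^{\kappa^n}$ with $0<\theta<1$ and $\kappa>\tau_i$. Hence, for $j\le2$, case (a) shows that the order in Theorem 2.1 is sharp, and case (b) shows the same for Remark 2.2(ii).

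The counterexample also covers the starting rule used in the experiments of [3], since $K_0=[2x_0-x_{-1},x_{-1};F]$ for every $x_{-1}\in(0,\frac12)$. Those experiments are consistent with the corrected order: [3, Table 4] reports the computed orders $2.7545$, $2.7145$ and $2.7309$ for (TSKLM), while $1+\sqrt3\approx2.732$.

**EXAMPLE 3.2.** *Some restriction on $K_0$, such as (2.2), is necessary.* Let $F(x)=4x$, $K_0=-4$ and $T_0=-\frac14$. All the conditions (A) hold. However, $K_{n+1}=4$ for every $n\ge0$, so (2.3) gives $1-4T_n=2^{6^n}$. Therefore $x_{n+1}=2^{3\cdot6^n}x_n$, and the sequence diverges.

## 4. Conclusion

Theorem 2.1 of [3] does not hold as stated. Under its hypotheses and the initial condition (2.2), the method (TSKLM) converges from the stated ball and with the stated constants, but the best order that can be guaranteed is $(1+\sqrt{13})/2$. With the second order condition (2.8) it is $1+\sqrt3$.

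As in Moser's method, the loss comes from updating the approximate inverse with outdated information. If $K_{n+1}$ is formed from $x_{n+1}$, either as the divided difference with $j=3$ or as $F'(x_{n+1})$, then the order four bounds (1.4) hold under (A) and (2.2). All these upper bounds follow from the one estimate (2.6).
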